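# A SHARP HÖLDER PARAMETRIC VARIATIONAL PRINCIPLE FOR CONVEX FUNCTIONS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider proper, convex, lower semi-continuous functions on an arbitrary Banach space, bounded below, which depend in a Lipschitz way on a parameter from a compact doubling metric space. We prove that for every $\alpha\in(0,1)$ there is an arbitrarily small linear perturbation, $(1-\alpha)$-Hölder in the parameter, for which the perturbed functions have an $\alpha$-Hölder minimizer. The constants do not depend on the Banach space. The sum of the two exponents cannot be increased, and the minimizer cannot in general be Lipschitz, even for one real parameter in Hilbert space. Over the same parameter spaces we obtain Hölder solutions and multipliers for slightly perturbed convex programs satisfying Slater's condition, and Hölder selections of subgradients and of support functionals.

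The proof rests on a theorem about convex functions indexed by a finite graph of polynomial growth. A penalty built from the resolvents of a reversible Markov chain gives estimates in the mean, and Ky Fan's inequality selects a chain for which they hold at every edge.

*2020 Mathematics Subject Classification.* Primary 49J53, 49K40; Secondary 46N10, 54C65, 90C31.

*Key words and phrases.* Parametric variational principle, Brøndsted–Rockafellar theorem, Hölder selections, Ky Fan's inequality, reversible Markov chains.

## 1. Introduction

A minimization problem without a solution can often be given one by a small perturbation. This is the content of the principles of Ekeland [8] and of Borwein and Preiss [4]. For convex functions the theorem of Brøndsted and Rockafellar [5] allows the perturbation to be linear.

Georgiev [11] showed that for suitable families of convex functions the Borwein–Preiss construction can be carried out continuously in a parameter. In spaces with a Fréchet smooth norm he applied this to Lagrange multipliers and to selections of subdifferentials. Further parametric principles are due to Veselý [17] and to Deville and Procházka [7]. See [6] for related connectedness theorems and [16] for generic continuity of perturbed minimizers.

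These results give no rate of continuity. In Hilbert space, adding a small multiple of $\|y\|^2$ gives a minimizer which is locally $1/2$-Hölder with respect to the data; see [1], [12]. That argument depends on uniform convexity. In $c_0$ or $\ell_1$ the regularized problem may have no solution at all. Selection theorems for convex-valued mappings, such as [10], do not apply either, because the points that become minimizers after a small perturbation need not form a convex set.

We determine the possible exponents when the parameter space is compact and doubling, for example a compact subset of $\mathbb R^d$. Let $0<\alpha,\beta<1$, and let the epigraphs of the convex functions $f_x$ be $(\alpha+\beta)$-Hölder in $x$. In **every** Banach space, a continuous approximate solution of

$$s(x)\in\partial f_x(v(x))$$

can be corrected to an exact solution in which $v$ is $\alpha$-Hölder and $s$ is $\beta$-Hölder (Theorem 3.1). For Lipschitz families we obtain a variational principle for every pair with $\alpha+\beta=1$, with constants independent of the space (Corollary 3.3). No pair with $\alpha+\beta>1$ is possible in general, and neither is a Lipschitz minimizer (Theorem 3.5). To our knowledge, for general convex families no Hölder estimate was available outside superreflexive spaces, and none with exponent above $1/2$ in infinite-dimensional Hilbert space.

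The first application is a Kuhn–Tucker theorem for Lipschitz families of convex programs satisfying Slater's condition. After small changes of the objective and of the right-hand sides, both the solution and the multipliers are Hölder of any prescribed order below one (Theorem 4.1). We also obtain Hölder selections of subgradients and a Hölder Bishop–Phelps theorem (Corollary 4.2). No smoothness of the norm is assumed.

The main tool is Theorem 2.3. It corrects an error of size $2^n$ on a finite graph while increasing the Lipschitz constants by a factor of order only $n^4$. Several ingredients of its proof come from earlier work. Combining continuous approximate minimizers with a fixed point theorem is the method of [11, Section 2]. Treating the point and the functional together by Fenchel duality is in the spirit of [15]. Testing Lipschitz conditions against reversible Markov chains, and averaging with their resolvents, goes back to Ball [2]. The entropy argument in Lemma 2.2 follows ideas of Nash [13] and of [3]. The new step is a penalty which each of these resolvents decreases and which controls the point and the functional at all scales.

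## 2. Approximate subgradients on finite graphs

Throughout, $E$ is a real Banach space and $\Gamma(E)$ is the set of proper, convex, lower semi-continuous functions $E\to(-\infty,+\infty]$. For $f\in\Gamma(E)$ with conjugate $f^*$, put

$$G_f(y,s)=f(y)+f^*(s)-\langle s,y\rangle,\qquad (y,s)\in E\times E^*.$$

This function is non-negative and lower semi-continuous, and it vanishes exactly when $s\in\partial f(y)$. For a family $(f_x)$ we write $G_x=G_{f_x}$.

Suppose that $G_f(a,b)<\infty$. The *shift of $f$ at $(a,b)$* is $g(u)=f(a+u)-f(a)-\langle b,u\rangle$. It satisfies $\inf g=-G_f(a,b)$ and $g^*\ge0$, and

$$G_f(a+u,b+\sigma)+\langle\sigma,u\rangle=g(u)+g^*(\sigma)\ge-G_f(a,b).\tag{1}$$

In particular the left side is jointly convex in $(u,\sigma)$.

We use two classical results.

*Fenchel duality* [14]. If $g\in\Gamma(E)$ is bounded below and $\Psi$ is a continuous seminorm, there is $\sigma\in E^*$ with $|\sigma|\le\Psi$ and $\inf(g+\Psi)+g^*(\sigma)=0$.

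*Ky Fan's inequality* [9], in a special case. If $W\subset\mathbb R^N$ is non-empty, compact and convex and $w\mapsto c_w\in\mathbb R^N$ is continuous on $W$, there is $w\in W$ with $\langle c_w,w\rangle=\max_{w'\in W}\langle c_w,w'\rangle$.

The next lemma is the partition of unity argument of [11, Lemma 2.1].

**Lemma 2.1.** *Let $P$ be a compact metric space and let $S(p)$, $p\in P$, be non-empty convex subsets of a normed space. If $\{p:z\in S(p)\}$ is open for every $z$, then $S$ has a Lipschitz selection.*

*Proof.* Finitely many of these open sets, corresponding to points $z_i$, cover $P$. Take $\sum_i\varphi_i(p)z_i$, where $(\varphi_i)$ is a subordinate Lipschitz partition of unity. $\square$

Let $V$ be the vertex set of a finite graph and $\rho$ its path distance, which is infinite between different components. We say that $V$ has *growth $D$* if

$$\#\{x':\rho(x,x')\le r\}\le(2r)^D\qquad\forall x\in V,\ r\ge1.$$

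Fix such a graph and an integer $n\ge2$, and put $T=4^n$. In the rest of this section $C$ denotes constants depending only on $D$. The number $N=\max_{x}\sum_{x'}e^{-\rho(x,x')/T}$ satisfies

$$1\le N\le\sum_{j\ge1}(2jT)^De^{1-j},$$

so $\log N\le Cn$.

Let $W$ be the set of symmetric functions $w:V\times V\to[0,1]$ with sum $1$ which vanish where $\rho>1$. Diagonal entries are allowed. For $w\in W$ define

$$\bar w(x)=\sum_{x'}w(x,x'),\qquad \tilde w(x)=\frac1N\sum_{x'}\bar w(x')e^{-\rho(x,x')/T},\qquad m=\bar w+\tilde w+\frac1{\#V}.$$

Then $\sum_xm(x)\le3$. We have $\bar w\le N\tilde w$, and $\tilde w(x)\le e^{\rho(x,z)/T}\tilde w(z)$ when $x,z$ lie in the same component. For such $x,z$ it follows that

$$m(x)\le2Ne^{\rho(x,z)/T}m(z).\tag{2}$$

For a mapping $u$ from $V$ into a normed space put

$$\|u\|_1=\sum_xm(x)\|u(x)\|,\qquad [u]=\sum_{x,x'}w(x,x')\|u(x)-u(x')\|,$$

$$\mathcal Lu(x)=\frac1{m(x)}\sum_{x'}w(x,x')\big(u(x)-u(x')\big).$$

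Note that $[u]\le2\|u\|_1$. The matrix $I-\mathcal L$ is stochastic and reversible with respect to $m$. For $t>0$, so is

$$(I+t\mathcal L)^{-1}=\frac1{1+t}\sum_{j\ge0}\Big(\frac t{1+t}\Big)^j(I-\mathcal L)^j.\tag{3}$$

Put $R_k=(I+4^k\mathcal L)^{-1}$ for $0\le k\le n$. These matrices commute, are contractions for $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and depend continuously on $w$.

**Lemma 2.2.** *For all $w\in W$, $0\le k\le n$, $z\in V$ and all mappings $u$ as above,*

$$[R_ku]\le C\sqrt n\,2^{-k}\|u\|_1,\tag{4}$$

$$\sum_xR_k(z,x)\rho(z,x)^2\le Cn4^k.\tag{5}$$

*Proof.* Put $t=4^k$, $p(x)=R_k(z,x)$, $h=h_z=p/m$ and $r(x)=\rho(z,x)$. By (3), $p$ is positive exactly at the vertices that can be reached from $z$ through pairs of positive weight. We restrict all sums to this set.

By reversibility, $h+t\mathcal Lh=\mathbf 1_{\{z\}}/m(z)$. Hence, for every real function $\varphi$,

$$\frac t2\sum_{x,x'}w(x,x')\big(h(x)-h(x')\big)\big(\varphi(x)-\varphi(x')\big)=\varphi(z)-\sum_xp(x)\varphi(x).\tag{6}$$

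Taking $\varphi=r$ and using $\sum\bar wh\le1$, we get $\sum pr\le t\le T$.

Let $J$ be the double sum in (6) for $\varphi=\log h$. By (2),

$$\frac{h(z)}{h(x)}\le\frac{m(x)}{m(z)p(x)}\le2Ne^{2r(x)/T}\cdot\frac{e^{-r(x)/T}}{p(x)}.$$

Jensen's inequality, applied to the last factor, gives

$$\frac t2J=\sum_xp(x)\log\frac{h(z)}{h(x)}\le\log(2N)+2+\log N\le Cn.$$

For positive numbers, $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. So for every symmetric $\psi\ge0$ the Cauchy–Schwarz inequality yields

$$\sum_{x,x'}w(x,x')|h(x)-h(x')|\psi(x,x')\le\sqrt J\,\Big(\sum_{x,x'}w(x,x')h(x)\psi(x,x')^2\Big)^{1/2}.\tag{7}$$

With $\psi=1$ we obtain $[h_z]\le C\sqrt{n/t}$. Since $R_ku=\sum_zm(z)h_z(\cdot)u(z)$, this proves (4).

Now take $\psi(x,x')=|r(x)^2-r(x')^2|$, which is at most $2r(x)+1$ on the support of $w$. By (6) with $\varphi=r^2$ and by (7), the number $M=\sum pr^2$ satisfies

$$M\le\frac t2\sqrt J\,(2\sqrt M+1)\le C\sqrt{nt}\,(2\sqrt M+1).$$

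This proves (5). $\square$

**Theorem 2.3.** *Let $V$ be a finite graph of growth $D$ and let $n\ge2$. Suppose that $f_x\in\Gamma(E)$ $(x\in V)$, $a:V\to E$ and $b:V\to E^*$ satisfy:*

(i) *$f_x\le f_{x'}+1$, $\|a(x)-a(x')\|\le1$ and $\|b(x)-b(x')\|\le1$ for adjacent $x,x'$;*

(ii) *$G_x(a(x),b(x))\le4^n$ for every $x$.*

*Then there are $v:V\to E$ and $s:V\to E^*$ such that*

(a) *$G_x(v(x),s(x))\le1$ for every $x$;*

(b) *$\|v(x)-v(x')\|\le K_n$ and $\|s(x)-s(x')\|\le K_n$ for adjacent $x,x'$;*

(c) *$\|v-a\|_\infty\le2^nK_n$ and $\|s-b\|_\infty\le2^nK_n$.*

*Here $K_n=C_1n^4$, and $C_1$ depends only on $D$.*

*Proof.* *Step 1. The penalty.* For $w\in W$ put

$$Q_0=I-R_0,\qquad Q_k=R_{k-1}-R_k\quad(1\le k\le n),\qquad Q_{n+1}=R_n.$$

Their sum is $I$. From $I-R_k=4^k\mathcal LR_k$ we get

$$Q_k=\tfrac34R_{k-1}(I-R_k)\quad(1\le k\le n),\qquad (I-R_k)R_l=4^{k-l}R_k(I-R_l)\quad(0\le k,l\le n).\tag{8}$$

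By (4) and the inequality $[u]\le2\|u\|_1$,

$$[Q_ku]\le C\sqrt n\,2^{-k}\|u\|_1\qquad(0\le k\le n+1).\tag{9}$$

Let $\kappa\ge1$. It will be fixed in Step 5, and no constant $C$ depends on it. Define

$$\Psi(u)=\kappa\sum_{k=0}^{n+1}2^k\|Q_ku\|_1,\qquad u\in E^V.$$

Then $\Psi(u)\ge\|u\|_1$. We pair $(E^*)^V$ with $E^V$ by $\langle\sigma,u\rangle_m=\sum_xm(x)\langle\sigma(x),u(x)\rangle$. The matrices $R_k$ and $Q_k$ are symmetric for this pairing.

Let $g_x$ be the shift of $f_x$ at $(a(x),b(x))$, and put $\zeta=\big((1+4^{n+1})\#V\big)^{-1}$. Let $S(w)$ be the set of tuples $(u,\sigma,\xi_0,\dots,\xi_{n+1})$, with $u\in E^V$ and $\sigma,\xi_k\in(E^*)^V$, such that

$$\|\xi_k\|_\infty\le1\quad\forall k,\qquad\Big\|\sigma-\kappa\sum_k2^kQ_k\xi_k\Big\|_\infty<\zeta,\tag{10}$$

$$\sum_xm(x)\big(g_x(u(x))+g_x^*(\sigma(x))\big)+\Psi(u)<\zeta.\tag{11}$$

This set is convex. For a fixed tuple, the conditions are open in $w$.

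To see that $S(w)\ne\emptyset$, apply Fenchel duality to $u\mapsto\sum_xm(x)g_x(u(x))$ and $\Psi$. We obtain $u,\sigma$ satisfying (11) and $|\langle\sigma,\cdot\rangle_m|\le\Psi$. The mapping $u\mapsto(\kappa2^kQ_ku)_k$ embeds $(E^V,\Psi)$ isometrically in an $\ell_1$-sum of copies of $(E^V,\|\cdot\|_1)$. By the Hahn–Banach theorem, $\sigma=\kappa\sum_k2^kQ_k\xi_k$ with $\|\xi_k\|_\infty\le1$.

*Step 2. The choice of $w$.* Lemma 2.1 gives a continuous selection of $S$. Denote its first two components by $u_w,\sigma_w$, and put

$$c_w(x,x')=\|u_w(x)-u_w(x')\|+\|\sigma_w(x)-\sigma_w(x')\|+2^{-n}\big(\|u_w(x)\|+\|u_w(x')\|\big).$$

By Ky Fan's inequality there is $w\in W$ for which

$$K:=\max_{\rho(x,x')\le1}c_w(x,x')=\sum_{x,x'}w(x,x')c_w(x,x').$$

Fix this $w$ and the selected tuple, and drop the subscript. Then

$$K\le[u]+[\sigma]+2^{1-n}\|u\|_1.\tag{12}$$

Put $v=a+u$ and $s=b+\sigma$.

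*Step 3. Approximate optimality.* By (1), (ii) and (11),

$$\|u\|_1\le\Psi(u)\le3\cdot4^n+\zeta\le4^{n+1}.\tag{13}$$

By (10),

$$|\langle\sigma,u'\rangle_m|\le\Psi(u')+\zeta\|u'\|_1\qquad\forall u'\in E^V.\tag{14}$$

By (1), inequality (11) can be written as

$$\sum_xm(x)G_x(v(x),s(x))+\langle\sigma,u\rangle_m+\Psi(u)<\zeta.\tag{15}$$

So the sum in (15) is at most $\zeta(1+4^{n+1})=1/\#V$. Since $m\ge1/\#V$, this proves (a).

Inequality (15) also gives $\Psi(u)\le\zeta-\langle\sigma,u\rangle_m$. Apply (14) to $u'=R_lu$, where $0\le l\le n$, and use (13) and reversibility. We obtain

$$\begin{aligned}\Psi(u)-\Psi(R_lu)&\le1-\langle\sigma,u-R_lu\rangle_m\\&=1-\frac12\sum_{x,x'}m(x)R_l(x,x')\langle\sigma(x)-\sigma(x'),u(x)-u(x')\rangle.\end{aligned}\tag{16}$$

Let $1\le r=\rho(x,x')<\infty$, and write $\Delta$ for the difference of the values at $x$ and $x'$. By (i),

$$\langle s(x),v(x')\rangle\le f_x^*(s(x))+f_{x'}(v(x'))+r.$$

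Add the same inequality with $x,x'$ interchanged and use (a). This gives $\langle\Delta s,\Delta v\rangle\ge-2-2r$. Summing along a shortest path, we have $\|\Delta a\|,\|\Delta b\|\le r$ and $\|\Delta u\|+\|\Delta\sigma\|\le Kr$. Hence

$$\langle\Delta\sigma,\Delta u\rangle=\langle\Delta s,\Delta v\rangle-\langle\Delta\sigma,\Delta a\rangle-\langle\Delta b,\Delta u\rangle-\langle\Delta b,\Delta a\rangle\ge-(K+5)r^2.$$

Now (16) and (5) give

$$\Psi(u)-\Psi(R_lu)\le Cn(K+1)4^l.\tag{17}$$

*Step 4. The size of $u$ at each scale.* Put $q=\max_{0\le k\le n+1}2^{-k}\|Q_ku\|_1$. Since $I-R_l=Q_0+\dots+Q_l$,

$$\|(I-R_l)u\|_1\le2^{l+1}q\quad(0\le l\le n),\qquad\|u\|_1\le2^{n+2}q.\tag{18}$$

Let $0\le k\le n-2$ and $l=k+2$. By (8) and (18),

$$\|Q_kR_lu\|_1\le\|(I-R_k)R_lu\|_1\le\tfrac1{16}\|(I-R_l)u\|_1\le2^{k-1}q.$$

The contraction $R_l$ commutes with every $Q_j$, so it increases no term of $\Psi$. Keeping only the $k$-th term in (17), we find

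$$\kappa2^k\big(\|Q_ku\|_1-2^{k-1}q\big)\le Cn(K+1)4^k.$$

Thus $2^{-k}\|Q_ku\|_1\le q/2+Cn(K+1)/\kappa$. For $k\ge n-1$, (13) gives $2^{-k}\|Q_ku\|_1\le16/\kappa$. Taking the maximum over $k$, we conclude that

$$q\le Cn(K+1)/\kappa.\tag{19}$$

*Step 5. Conclusion.* We have $[Q_ku]\le C\sqrt n\,q$ for every $k$. For $k=0$ this follows from $[Q_0u]\le2\|Q_0u\|_1$. For $1\le k\le n$ it follows from (8), (4) and (18), and for $k=n+1$ from (4) and (18). Therefore

$$[u]+2^{1-n}\|u\|_1\le Cn^{3/2}q.$$

By (9), (10) and $\|\xi_k\|_1\le3$, we also have $[\sigma]\le C\kappa n^{3/2}$. Inserting these estimates and (19) in (12) gives

$$K\le C_0n^{5/2}\,\frac{K+1}\kappa+C_0\kappa n^{3/2},$$

where $C_0\ge1$ depends only on $D$.

Take $\kappa=2C_0n^{5/2}$. Then $K\le1+4C_0^2n^4$. This proves (b). It also proves the first half of (c), because $\|u\|_\infty\le2^nK$. Finally, (10) gives $\|\sigma\|_\infty\le\zeta+2^{n+3}\kappa$, which proves the second half. $\square$

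## 3. Hölder parametric variational principle

We call a metric space $(X,d)$ *doubling with exponent $D$* if, for $0<r\le R$, a closed ball of radius $R$ contains at most $(2R/r)^D$ points at mutual distances at least $r$. Every subset of a $k$-dimensional normed space has this property with $D=2k$. The exponent does not change when the metric is multiplied by a constant.

A family $f_x\in\Gamma(E)$, $x\in X$, is *$\gamma$-Hölder with constant $L$* if for all $x,x'\in X$ and $y\in\operatorname{dom}f_x$ there is $y'\in E$ with

$$\|y'-y\|\le Ld(x,x')^\gamma,\qquad f_{x'}(y')\le f_x(y)+Ld(x,x')^\gamma.\tag{20}$$

For $\gamma=1$ we call the family *Lipschitz*. Condition (20) holds if $f_{x'}\le f_x+Ld(x,x')^\gamma$ for all $x,x'$. It also allows the domains to move with $x$.

**Theorem 3.1.** *Let $X$ be a compact doubling metric space, $E$ a Banach space and $\alpha,\beta\in(0,1)$. Suppose that:*

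(i) *$f_x\in\Gamma(E)$, $x\in X$, is an $(\alpha+\beta)$-Hölder family;*

(ii) *$y_0:X\to E$ and $s_0:X\to E^*$ are norm continuous, and $G_x(y_0(x),s_0(x))\le\varepsilon$ for every $x$.*

*Let $\lambda,\mu>0$ and $\lambda\mu>\varepsilon$.*

(A) *There are an $\alpha$-Hölder mapping $v:X\to E$ and a $\beta$-Hölder mapping $s:X\to E^*$ such that*

$$s(x)\in\partial f_x(v(x)),\qquad\|v(x)-y_0(x)\|<\lambda,\qquad\|s(x)-s_0(x)\|<\mu\qquad\forall x\in X.\tag{21}$$

(B) *If $E=E_1\times E_2$ with the maximum norm, then (21) also has a solution $v=(v_1,v_2)$, $s=(s_1,s_2)$ in which $v_1,s_2$ are $\alpha$-Hölder and $v_2,s_1$ are $\beta$-Hölder.*

For $s_0=0$, condition (ii) says that $y_0$ is a continuous $\varepsilon$-minimizer, and (21) says that $v(x)$ minimizes $f_x-s(x)$.

To prove both parts at once, put $\gamma=\alpha+\beta$ and introduce norms depending on $t\in(0,1]$. In case (A) let

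$$|y|_t=t^{-\alpha}\|y\|,\qquad|s|_t=t^{-\beta}\|s\|.$$

In case (B) let

$$|y|_t=\max\{t^{-\alpha}\|y_1\|,\,t^{-\beta}\|y_2\|\},\qquad|s|_t=t^{-\beta}\|s_1\|+t^{-\alpha}\|s_2\|.$$

In both cases $|\cdot|_1$ is the original norm, and $|s|_t$ is the norm of $t^{-\gamma}s$ as a functional on $(E,|\cdot|_t)$. With $\eta=\min\{\alpha,\beta,1-\alpha,1-\beta\}$, we have on both $E$ and $E^*$

$$\theta^{1-\eta}|\cdot|_{\theta t}\le|\cdot|_t\le\theta^\eta|\cdot|_{\theta t}\qquad(0<\theta\le1).\tag{22}$$

**Lemma 3.2.** *Let $X$ be compact and doubling with exponent $D$. Let $f_x\in\Gamma(E)$ satisfy $f_x\le f_{x'}+d(x,x')^\gamma$ for all $x,x'$. Suppose that $a:X\to E$ and $b:X\to E^*$ satisfy $G_x(a(x),b(x))\le1$ for every $x$, and*

$$\|a(x)-a(x')\|\le1,\qquad\|b(x)-b(x')\|\le1\qquad\text{if }d(x,x')\le8.$$

*Then there are $v,s$ with $s(x)\in\partial f_x(v(x))$ for every $x$, $\|v-a\|_\infty\le C$, $\|s-b\|_\infty\le C$, and*

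$$|v(x)-v(x')|_t\le C,\qquad|s(x)-s(x')|_t\le C\qquad\text{if }d(x,x')\le t\le1.$$

*The constant $C$ depends only on $D,\alpha,\beta$.*

*Proof.* Let $K_n$ be given by Theorem 2.3 for growth $4D$. Put $M=2^{n-1}$ and $\theta=4^{-D-2}2^{-n}$. Since $K_n$ grows polynomially, $\eta>0$ and $\gamma<2$, we can fix $n\ge2$ so large that

$$\theta^{\eta-1}K_n\le M,\qquad\theta^{-\gamma}\le M^2.\tag{23}$$

Let $r_j=\theta^j$, and let $V_j$ be a maximal subset of $X$ with mutual distances at least $r_j$. Join two of its points if their distance is at most $8r_j$. This finite graph has growth $4D$, because $(16r)^D\le(2r)^{4D}$ for $r\ge1$.

We construct $v^j:V_j\to E$ and $s^j:V_j\to E^*$ such that, for every vertex $z$ and every vertex $z'$ adjacent to it,

$$|v^j(z)-v^j(z')|_{r_j}\le M,\qquad|s^j(z)-s^j(z')|_{r_j}\le M,\qquad G_z(v^j(z),s^j(z))\le M^2r_j^\gamma.\tag{24}$$

For $j=0$ take the restrictions of $a$ and $b$.

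Suppose that $v^j,s^j$ are given. For $z\in V_j$ and $x\in X$ put

$$\psi_z(x)=\big(2-d(x,z)/r_j\big)_+,\qquad\varphi_z=\psi_z\Big/\sum_{z'}\psi_{z'}.$$

The denominator is at least $1$, and at each point at most $4^D$ of its terms are non-zero. Hence

$$\sum_z|\varphi_z(x)-\varphi_z(x')|\le4^{D+1}d(x,x')/r_j.$$

Define $a^j=\sum_z\varphi_zv^j(z)$ and $b^j=\sum_z\varphi_zs^j(z)$ on $X$. If $d(x,x')\le r_j$, the vertices contributing at $x$ or $x'$ are mutually adjacent. So in this case

$$|a^j(x)-a^j(x')|_{r_j},\ |b^j(x)-b^j(x')|_{r_j}\le4^{D+1}M\,\frac{d(x,x')}{r_j}=\frac{d(x,x')}{8r_{j+1}}.\tag{25}$$

If $\varphi_z(x)>0$, then $f_x\le f_z+4r_j^\gamma$ and $f_x^*\le f_z^*+4r_j^\gamma$. By convexity of $f_x$ and $f_x^*$,

$$\begin{aligned}G_x(a^j(x),b^j(x))\le{}&8r_j^\gamma+\sum_z\varphi_z(x)G_z(v^j(z),s^j(z))\\&+\frac12\sum_{z,z'}\varphi_z(x)\varphi_{z'}(x)\langle s^j(z)-s^j(z'),v^j(z)-v^j(z')\rangle.\end{aligned}$$

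By (24), this gives

$$G_x(a^j(x),b^j(x))\le\big(8+\tfrac32M^2\big)r_j^\gamma\le4^nr_j^\gamma.\tag{26}$$

Apply Theorem 2.3 on the graph $V_{j+1}$, in the space $(E,|\cdot|_{r_j})$, to the functions $r_j^{-\gamma}f_x$ and the mappings $a^j$ and $r_j^{-\gamma}b^j$. Its hypotheses follow from $8r_{j+1}\le r_j$, (25) and (26). Denote the resulting mappings by $v^{j+1}$ and $r_j^{-\gamma}s^{j+1}$.

The differences of $v^{j+1}$ and $s^{j+1}$ along edges are at most $K_n$ in $|\cdot|_{r_j}$, and $G_z(v^{j+1}(z),s^{j+1}(z))\le r_j^\gamma$. By (22) and (23), condition (24) holds for $j+1$. This completes the construction.

By conclusion (c) of Theorem 2.3 and by (25),

$$|a^{j+1}(x)-a^j(x)|_{r_j},\ |b^{j+1}(x)-b^j(x)|_{r_j}\le2^nK_n+1\qquad\forall x\in X.$$

By (22), $|\cdot|_{r_j}\le\theta^{\eta(i-j)}|\cdot|_{r_i}$ for $i\ge j$. Therefore $a^j$ and $b^j$ converge uniformly to mappings $v$ and $s$, and

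$$|v(x)-a^j(x)|_{r_j},\ |s(x)-b^j(x)|_{r_j}\le C\qquad\forall x\in X,\ j\ge0.\tag{27}$$

Lower semi-continuity and (26) give $G_x(v(x),s(x))=0$. Since $\|a^0-a\|_\infty\le1$ and $\|b^0-b\|_\infty\le1$, the uniform bounds follow from (27) with $j=0$.

Finally, let $d(x,x')\le t$ and $r_{j+1}<t\le r_j$. By (25) and (27), the differences $v(x)-v(x')$ and $s(x)-s(x')$ are bounded by a constant in $|\cdot|_{r_j}$. It remains to note that $|\cdot|_t\le\theta^{-1}|\cdot|_{r_j}$. $\square$

*Proof of Theorem 3.1.* *Step 1. Reduction to finite functions.* Put $R=\max_x\|s_0(x)\|+\mu$ and

$$\hat f_x(y)=\inf_{y'}\big(f_x(y')+R\|y-y'\|\big).$$

This convex function lies between $s_0(x)-f_x^*(s_0(x))$ and $f_x$. So it is finite and $R$-Lipschitz, and (ii) remains true for it. By (20),

$$|\hat f_x-\hat f_{x'}|\le(1+R)Ld(x,x')^\gamma.\tag{28}$$

Suppose that $s\in\partial\hat f_x(v)$ and $\|s\|<R$. Choose $y_k$ with $f_x(y_k)+R\|y_k-v\|\to\hat f_x(v)$. Since $f_x(y_k)\ge\hat f_x(v)-\|s\|\|y_k-v\|$, we have $y_k\to v$. Lower semi-continuity gives $f_x(v)=\hat f_x(v)$, and hence $s\in\partial f_x(v)$. We may therefore replace $f_x$ by $\hat f_x$.

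*Step 2. Making the error small.* Let $C$ be the constant of Lemma 3.2. Choose $\mu'\in(\varepsilon/\lambda,\mu)$, and then $\zeta>0$ such that

$$\frac{\varepsilon+\zeta}{\mu'}+C\sqrt\zeta<\lambda,\qquad\mu'+C\sqrt\zeta<\mu.\tag{29}$$

Let $S(x)$ be the set of pairs $(y,s)$ satisfying $\|s-s_0(x)\|<\mu'$ and

$$G_x(y,s)+\langle s-s_0(x),y-y_0(x)\rangle+\mu'\|y-y_0(x)\|<\zeta.\tag{30}$$

It is convex by (1), and the conditions are open in $x$ by (28).

Let $g$ be the shift of $f_x$ at $(y_0(x),s_0(x))$. Fenchel duality gives $u,\sigma$ with $\|\sigma\|\le\mu'$ and $g(u)+g^*(\sigma)+\mu'\|u\|<\zeta$. Since $g^*$ is convex and $g^*(0)<\infty$, we may multiply $\sigma$ by a number slightly less than $1$. Thus $S(x)\ne\emptyset$.

Let $(a,b)$ be a Lipschitz selection of $S$, given by Lemma 2.1. From (30) and (1),

$$G_x(a(x),b(x))<\zeta,\qquad\mu'\|a(x)-y_0(x)\|<\varepsilon+\zeta.$$

*Step 3. Removing the error.* For sufficiently small $r>0$, Lemma 3.2 applies to the metric $d/r$, the functions $y\mapsto f_x(\sqrt\zeta\,y)/\zeta$ and the mappings $a/\sqrt\zeta$, $b/\sqrt\zeta$. Scaling back, we obtain $s(x)\in\partial f_x(v(x))$ with

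$$\|v-a\|_\infty\le C\sqrt\zeta,\qquad\|s-b\|_\infty\le C\sqrt\zeta.$$

Now (29) gives (21). The required Hölder estimates hold for $d(x,x')\le r$. They extend to all pairs because $v$ and $s$ are bounded. $\square$

**Corollary 3.3.** *Let $X$ be a compact metric space of diameter at most $1$, doubling with exponent $D$. Let $f_x\in\Gamma(E)$ be a Lipschitz family with constant $L>0$, each member of which is bounded below. For all $\alpha,\mu\in(0,1)$ there are $v:X\to E$ and $s:X\to E^*$ such that $\|s(x)\|\le\mu$, the function $f_x-s(x)$ attains its minimum at $v(x)$, and*

$$\|v(x)-v(x')\|\le\frac{C'L}\mu\,d(x,x')^\alpha,\qquad\|s(x)-s(x')\|\le\mu\,d(x,x')^{1-\alpha}$$

*for all $x,x'\in X$. The constant $C'$ depends only on $D$ and $\alpha$.*

*Proof.* Define $\hat f_x$ as in Step 1 above, with $R=1$. Then $|\hat f_x-\hat f_{x'}|\le2Ld(x,x')$. A point $y_0$ which is an $L$-minimizer of one of these functions is a $5L$-minimizer of all of them.

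Let $C$ be the constant of Lemma 3.2 for $\beta=1-\alpha$, and put $B=\mu/C$, $A=5L/B$. Apply the lemma to $y\mapsto\hat f_x(Ay)/(5L)$ with $a=y_0/A$ and $b=0$. Multiply the resulting mappings by $A$ and $B$, respectively. Since $\mu<1$, Step 1 shows that $s(x)\in\partial f_x(v(x))$. The estimates hold with $C'=5C^2$. $\square$

**Remark 3.4.** For $\delta>0$ and $p\ge1$, the function $f_x-s(x)+\delta\|\cdot-v(x)\|^p$ has a strong minimum at $v(x)$. The point $v(x)$ also minimizes $f_x+\mu\|\cdot-v(x)\|$, which is the conclusion of Ekeland's principle. In Hilbert space it minimizes $f_x+\delta\|\cdot-c(x)\|^2$ with $c=v+s/(2\delta)$, which is the Borwein–Preiss form.

The following elementary examples show that the exponents cannot be improved. For counterexamples concerning the continuous theory, see [7].

**Theorem 3.5.** *Let $X=[0,1]$ and $E=\ell_2$.*

(a) *There is a Lipschitz family of non-negative functions $f_x\in\Gamma(E)$ for which the inclusion $s(x)\in\partial f_x(v(x))$, $x\in X$, has no solution with $v$ $\alpha$-Hölder and $s$ $\beta$-Hölder, for any $\alpha,\beta\in(0,1]$ with $\alpha+\beta>1$.*

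(b) *There is a Lipschitz family of non-negative functions $f_x\in\Gamma(E)$ such that, for every Lipschitz $v:X\to E$, the set $\partial f_x(v(x))$ is empty for some $x$.*

*Proof.* (a) Let $(\tau_k)$ be a dense sequence in $(0,1)$, and put $a_k=2^{-k\tau_k}$. Define

$$f_x(y)=\sum_{k\ge1}\frac{2^{-k}}{k^2}\Big(\frac{y_k^2}{2a_k^2}+1+\cos\Big(\frac{y_k}{a_k}+2^kx\Big)\Big).$$

The terms are non-negative, convex and continuous, $f_x(0)<\infty$, and $f_x\le f_{x'}+2|x-x'|$.

Suppose that $v,s$ exist, and put $u_k=v_k/a_k$. Varying only the $k$-th coordinate gives

$$\sin\big(u_k(x)+2^kx\big)=u_k(x)-k^22^ka_ks_k(x).\tag{31}$$

Let $k\to\infty$ along a subsequence on which $\tau_k$ converges to a point of $(1-\beta,\alpha)$. On $[0,2\pi2^{-k}]$ the two terms on the right of (31) have oscillations $O(2^{k(\tau_k-\alpha)})$ and $O(k^22^{k(1-\tau_k-\beta)})$. Both tend to $0$. Since the oscillation of $u_k$ tends to $0$, the oscillation of the left side tends to $2$. This is a contradiction.

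(b) Let $U_k$ be the union of the open intervals of length $3^{-k}$ removed at step $k$ in the construction of the Cantor set. Put

$$e_k(x)=\cos\big(\pi3^k|U_k\cap[0,x]|\big),\qquad a_k=\sqrt k\,3^{-k}.$$

Each interval remaining after step $k-1$ contains two intervals remaining after step $k$. The function $e_k$ equals $1$ on one of them and $-1$ on the other. The sets $U_k$ are disjoint, so $\sum_k3^{-k}|e_k(x)-e_k(x')|\le\pi|x-x'|$. Hence

$$f_x(y)=\sum_{k\ge1}3^{-k}\Big(\frac{y_k^2}{2a_k^2}+1+e_k(x)\sin\frac{y_k}{a_k}\Big)$$

is a Lipschitz family of non-negative functions in $\Gamma(E)$.

Let $v$ be Lipschitz and put $u_k=v_k/a_k$. Any element of $\partial f_x(v(x))$ must have the coordinates

$$s_k(x)=k^{-1/2}\big(u_k(x)+e_k(x)\cos u_k(x)\big).$$

For all large $k$, the oscillation of $u_k$ on each interval remaining after step $k-1$ is at most $1/4$. The functions $u\pm\cos u$ are $2$-Lipschitz, and $\max_\pm|u\pm\cos u|=|u|+|\cos u|\ge1$. So $|s_k|\ge1/(2\sqrt k)$ throughout one of the two subintervals remaining after step $k$.

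Choosing these subintervals successively, we find $x$ with $\sum_ks_k(x)^2=\infty$. For this $x$ the subdifferential is empty. $\square$

## 4. Applications of the Hölder parametric variational principle

In this section $X$ is a compact doubling metric space and $E$ is an arbitrary Banach space.

Let $Y\subset E$ be non-empty, closed and convex. Consider the problems

$$\text{minimize }f(x,y)\quad\text{subject to }y\in Y,\quad g_i(x,y)\le0,\quad i=1,\dots,q.$$

We write $g=(g_1,\dots,g_q)$ and assume:

(H$_a$) the functions $f,g_i:X\times Y\to\mathbb R$ are convex and lower semi-continuous in $y$, and $L$-Lipschitz in $x$ for every $y$;

(H$_b$) for every $x$ the infimum is finite, and there is $y\in Y$ with $g_i(x,y)<0$ for all $i$.

**Theorem 4.1** (Hölder Kuhn–Tucker theorem). *Assume* (H$_a$) *and* (H$_b$), *and let $\alpha\in(0,1)$, $\delta>0$. There are $\alpha$-Hölder mappings $v:X\to Y$, $\ell:X\to[0,\infty)^q$ and $(1-\alpha)$-Hölder mappings $s:X\to E^*$, $z:X\to\mathbb R^q$ such that for every $x$:*

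(i) *$\|s(x)\|<\delta$ and $\max_i|z_i(x)|<\delta$;*

(ii) *$g_i(x,v(x))\le z_i(x)$, with equality whenever $\ell_i(x)>0$;*

(iii) *$v(x)$ minimizes $f(x,\cdot)-s(x)+\langle\ell(x),g(x,\cdot)\rangle$ over $Y$.*

*In particular, $v(x)$ minimizes $f(x,\cdot)-s(x)$ on $\{y\in Y:g(x,y)\le z(x)\}$.*

*Proof.* Give $\mathbb R^q$ and $E\times\mathbb R^q$ the maximum norms. Put $\Phi_x(y,z)=f(x,y)$ if $y\in Y$ and $g(x,y)\le z$, and $\Phi_x(y,z)=+\infty$ otherwise. This is a Lipschitz family in $\Gamma(E\times\mathbb R^q)$: to verify (20), increase every coordinate of $z$ by $Ld(x,x')$. For $\ell\ge0$,

$$-\Phi_x^*(0,-\ell)=h_x(\ell):=\inf_{y\in Y}\big(f(x,y)+\langle\ell,g(x,y)\rangle\big).$$

Let $S(x)$ be the set of $(y,\ell)\in Y\times[0,\infty)^q$ such that $g_i(x,y)<0$ for all $i$ and $f(x,y)-h_x(\ell)<\delta^2/2$. By (H$_a$) it is convex and the conditions are open in $x$. By (H$_b$) and the classical multiplier theorem, $\max_{\ell\ge0}h_x(\ell)$ equals the value of the problem. This value is approached at strictly feasible points, as one sees by taking convex combinations with a Slater point. So $S(x)\ne\emptyset$.

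Let $(y_0,\ell_0)$ be a continuous selection of $S$. Apply Theorem 3.1 (B) to $\Phi_x$ and the mappings $(y_0,0)$, $(0,-\ell_0)$, with $\beta=1-\alpha$, $\varepsilon=\delta^2/2$ and $\lambda=\mu=\delta$. We obtain mappings with the stated regularity which satisfy (i) and

$$(s(x),-\ell(x))\in\partial\Phi_x(v(x),z(x)).$$

Omit the argument $x$. The inclusion means that $v\in Y$, $g(v)\le z$, and

$$f(y)-\langle s,y\rangle+\langle\ell,z'\rangle\ge f(v)-\langle s,v\rangle+\langle\ell,z\rangle\qquad\forall y\in Y,\ z'\ge g(y).$$

Letting one coordinate of $z'$ tend to infinity gives $\ell\ge0$. Taking $y=v$ and $z'=g(v)$ gives (ii). Taking $z'=g(y)$ then gives (iii). $\square$

The change of the right-hand sides cannot be omitted. Minimize $-y$ on $\mathbb R$ subject to $y\le x$ and $y\le-x$, where $x\in[-1,1]$. If $z=0$ and $|s|<1/2$, then $\ell_1+\ell_2>1/2$, while $\ell_1=0$ for $x>0$ and $\ell_2=0$ for $x<0$. So $\ell$ is discontinuous.

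Parts (a) and (b) below are Hölder counterparts of [11, Corollary 4.4 (ii)].

**Corollary 4.2.** *Let $\alpha\in(0,1)$ and $\delta>0$.*

(a) *Let $f_x:E\to\mathbb R$ be continuous convex functions with $|f_x-f_{x'}|\le Ld(x,x')$, and let $u:X\to E$ be continuous. There are an $\alpha$-Hölder $s:X\to E^*$ and a $(1-\alpha)$-Hölder $v:X\to E$ with $s(x)\in\partial f_x(v(x))$ and $\|v(x)-u(x)\|<\delta$ for every $x$.*

(b) *If in* (a) *the function $f_x$ does not depend on $x$, then $v$ and $s$ can both be chosen $\alpha$-Hölder.*

(c) *Let $Y\subset E$ be non-empty, bounded, closed and convex, and let $s_0:X\to E^*$ be norm continuous. There are $\alpha$-Hölder mappings $s:X\to E^*$ and $v:X\to Y$ such that, for every $x$, $\|s(x)-s_0(x)\|<\delta$ and $s(x)$ attains its supremum over $Y$ at $v(x)$.*

*Proof.* (a) The sets $\{s:G_x(u(x),s)<\delta/2\}$ satisfy the assumptions of Lemma 2.1. Let $s_0$ be a continuous selection. Apply Theorem 3.1 (A) with $y_0=u$, $\varepsilon=\delta/2$, $\lambda=\delta$, $\mu=1$ and the exponents $1-\alpha$, $\alpha$.

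(b) A constant family is $2\alpha$-Hölder, so the same argument applies with both exponents equal to $\alpha$.

(c) Lemma 2.1 gives a continuous $y_0:X\to Y$ with $\langle s_0(x),y_0(x)\rangle>\sup_Ys_0(x)-\delta/2$. Apply Theorem 3.1 (A) to the indicator function of $Y$, with $\varepsilon=\delta/2$, $\lambda=1$, $\mu=\delta$ and both exponents equal to $\alpha$. $\square$
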